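# Prioritized Inverse Kinematics: Sharp Damping Conditions for Trajectory Existence and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prioritized inverse kinematics (PIK) solution can be discontinuous at singularities, so a joint trajectory may fail to exist or to be unique. The existence and uniqueness theorem of An and Lee requires that, at each discontinuity, either all tasks stop or a definiteness condition holds. We remove this requirement.

We consider linearly bounded damped PIK solutions whose leading tasks have time-invariant forward kinematics. The next task keeps its usual damping, and any further tasks receive an extra determinant factor. The data are continuous, and locally Lipschitz in the joint position. Let $\sigma$ be the smallest singular value of the Jacobian of the leading tasks.

First, if no singularity can be left by a self-motion and the leading gains are $O(\sigma^2)$, then every nonsingular initial value has a unique global classical trajectory. The exponent 2 is optimal. For analytic kinematics, the condition on self-motions is necessary if the next task may be arbitrary.

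Second, let the leading gains be $\omega(\sigma)$, with $\omega$ bounded, nondecreasing, and Lipschitz. The same conclusion holds for almost every nonsingular initial value, for all sufficiently smooth kinematics with arbitrary singularities and all references, if and only if $\int_0^1\log^*(1/\omega(s))\,ds=\infty$, where $\log^*$ is the iterated logarithm.

## I. Introduction

Priority between the tasks of a mechanism is enforced by projecting the motion of each task onto the null space of the more important ones [2], [3]. The projectors jump where a Jacobian loses rank. Damping the pseudoinverses [4] keeps the joint velocity bounded, but it does not remove these jumps. The differential equation of the prioritized inverse kinematics (PIK) therefore has a discontinuous right-hand side.

Antonelli [5] studied task convergence along trajectories that are assumed to stay nonsingular. An and Lee [1, Theorem 18] proved existence and uniqueness of a classical trajectory under one of two conditions at each discontinuity. The first condition stops all tasks there. The second allows some tasks to keep moving, but it requires a definite matrix and can hold only where the first row of the Jacobian vanishes. It thus excludes saddle points and most singularities of a position task. In [6], the same authors kept the trajectory nonsingular by restricting the desired task trajectories, the initial errors, and the feedback gains. An, Lee, and Park [7] obtained ultimate boundedness and convergence of higher priority outputs under nonsmooth feedback linearization. To our knowledge, no earlier result gives unique classical trajectories for arbitrary singularities and references while a lower priority task remains active.

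Outside robotics, it is known that almost every trajectory avoids a sufficiently small set if the flow does not compress volume too much [8], [9]. PIK flows have no such bound near singularities. We use instead the slow variation of the task position and Yomdin's quantitative Sard theorem [10], [11].

In this paper, we determine how strongly the leading tasks must be damped so that the next task need not stop at their singularities. Section II collects notation and three lemmas. Section III describes the PIK solutions and our assumptions, the main one being that the leading tasks have time-invariant forward kinematics.

In Section IV, we replace the definiteness condition of [1] by the condition that the singularity cannot be left by a self-motion. Such a singularity may be degenerate, nonisolated, and of any corank. The result holds for every nonsingular initial value, and we show that its hypotheses are sharp. It contains the theorem of [1] once a necessary symmetry assumption is added to the latter (Remark 8).

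In Section V, we allow arbitrary singularities of sufficiently smooth kinematics, at the cost of stronger damping and a null set of initial values. Section VI proves that the damping condition found there is necessary for a result of that generality. This gives our main result, Theorem 13. Section VII treats planar manipulators, and Section VIII concludes.

## II. Preliminary

Let $X=\mathbb R\times\mathbb R^n$, with points $(t,q)$. Norms are Euclidean or operator norms. We write $A^+$ for the pseudoinverse, $\mathrm{bd}$ for the boundary, and $\mathrm{vol}$ for Lebesgue outer measure. The letter $C$ denotes a constant that may change from line to line. A function on $X$ is *admissible* if it is continuous and is Lipschitz in $q$ on each compact subset of $X$.

For $A\in\mathbb R^{k\times n}$, let $\sigma(A)=\min_{\|y\|=1}\|A^Ty\|$. The function $\sigma$ is 1-Lipschitz. It is positive exactly when $A$ has full row rank, and then $\|A^+\|=1/\sigma(A)$. Also,
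$$\det(AA^T)\le\|A\|^{2k-2}\sigma(A)^2 .\tag{1}$$
A map $g$ is $C^{1,1}$ if its derivative $Dg$ is locally Lipschitz. We put $\sigma_g=\sigma(Dg)$ and $\Omega_g=\{q\mid\sigma_g(q)>0\}$. Points of $\Omega_g$ are *regular*, and the other points are *singular*.

Let $E_0=1$ and $E_{j+1}=\exp E_j$. For $x\in[0,\infty]$, the iterated logarithm $\log^*x$ is the number of indices $j\ge0$ with $E_j<x$. A *profile* is a bounded, nondecreasing, Lipschitz function $\omega:[0,\infty)\to[0,\infty)$. We will study the condition
$$\int_0^1\log^*\frac1{\omega(s)}\,ds=\infty .\tag{2}$$
Let $s_j$ be the length of the interval $\{s\in[0,1]\mid\omega(s)<1/E_j\}$. The sequence $(s_j)$ is nonincreasing, and the integral in (2) equals $\sum_js_j$.

The first lemma is a standard perturbation bound; compare [12].

**Lemma 1.** *Let $A,A'\in\mathbb R^{k\times n}$, $P=A^+A$, and $P'=A'^+A'$. Then $\sigma(A)\|P-P'\|\le4\|A-A'\|$.*

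*Proof.* This is clear if $\|A-A'\|\ge\sigma(A)/2$. Otherwise $\sigma(A')\ge\sigma(A)/2>0$. We have $P-P'=P(I-P')-(P'(I-P))^T$. Now use $P(I-P')=A^+(A-A')(I-P')$ and the same identity with $A$ and $A'$ exchanged. ∎

The next term is borrowed from the classification of singularities by self-motions [13], [14].

**Definition 2.** A singular point $q_*$ of $g$ is *inescapable* if it has a neighborhood that contains no regular point $q$ with $g(q)=g(q_*)$. Otherwise it is *escapable*.

A map is open at its regular points. Hence every point mapped to the boundary of the image of $g$ is inescapable. So is every local extremum of a scalar function, and in that case the next lemma is Glaeser's inequality [15]. The proof uses the contraction argument behind Graves' theorem [16].

**Lemma 3.** *If $q_*$ is an inescapable singular point of a $C^{1,1}$ map $g$, then $\sigma_g(q)^2\le C\|g(q)-g(q_*)\|$ for all $q$ near $q_*$.*

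*Proof.* Choose $r,\Lambda>0$ such that, on the closed ball of radius $2r$ about $q_*$, the derivative $Dg$ is $\Lambda$-Lipschitz and no regular point has the value $g(q_*)$. Let $\|q-q_*\|\le r$, $A=Dg(q)$, and $s=\sigma(A)>0$. Then $s\le\Lambda r$.

Suppose that $\|g(q)-g(q_*)\|\le s^2/(4\Lambda)$. On the ball $\|z\|\le s/(2\Lambda)$ in the row space of $A$, define
$$T(z)=z-A^+\big(g(q+z)-g(q_*)\big).$$
Its derivative on the row space is $A^+(A-Dg(q+z))$, which has norm at most $1/2$. Also, $\|T(0)\|\le s/(4\Lambda)$. Thus $T$ is a contraction of this ball into itself and has a fixed point $z$.

Since $A^+$ is injective, $g(q+z)=g(q_*)$. But $\sigma_g(q+z)\ge s/2>0$, a contradiction. The claim follows with $C=4\Lambda$. ∎

**Lemma 4.** *Let $k\le n$, $g\in C^{n-k+2}(\mathbb R^n,\mathbb R^k)$, and $\kappa=1/(n-k+2)$. Fix a closed ball $K$ and $M>0$. Let $W_\delta$ be the closed $M\delta$-neighborhood of $g(\{q\in K\mid\sigma_g(q)\le\delta\})$. There is $C$ such that, for all $\epsilon,\delta\in(0,1]$,*
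$$\mathrm{vol}\{q\in K\mid\sigma_g(q)\ge\epsilon,\ g(q)\in W_\delta\}\le C\epsilon^{-2n}\delta^{\kappa}.$$

*Proof.* We use the following form of Yomdin's theorem [10], [11, Chapter 9]. Let $g$ be $C^p$ and $\lambda_1\ge\dots\ge\lambda_k>0$. Consider the points of $K$ at which the $i$-th singular value of $Dg$ is at most $\lambda_i$ for every $i$. For $\delta\in(0,1]$, their image can be covered by at most
$$C\sum_{i=0}^k\lambda_1\cdots\lambda_i\,\delta^{-i-(n-i)/p}$$
balls of radius $\delta$, where $C$ depends only on $g$, $K$, and $p$.

Take $p=n-k+2$, $\lambda_k=\delta$, and $\lambda_i=1+\max_K\|Dg\|$ for $i<k$. The number of balls is at most $C\delta^{\kappa-k}$, so $\mathrm{vol}\,W_\delta\le C\delta^\kappa$.

Let $\Lambda\ge1$ be a Lipschitz constant of $Dg$ on the unit neighborhood of $K$. Cover $K\cap\{\sigma_g\ge\epsilon\}$ by at most $C\epsilon^{-n}$ balls of radius $\epsilon/(2\Lambda)$ centered in this set. For a center $\bar q$, let the rows of $Q$ be an orthonormal basis of $\ker Dg(\bar q)$, and put $G(q)=(g(q),Qq)$.

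We have $\sigma(DG(\bar q))\ge\epsilon$, and $\|DG-DG(\bar q)\|\le\epsilon/2$ on the ball. So $G$ has a $(2/\epsilon)$-Lipschitz inverse on the image of the ball. The part of the ball to be measured is mapped into $W_\delta\times QK$, and therefore has volume at most $C\epsilon^{-n}\delta^\kappa$. Summing over the balls finishes the proof. ∎

## III. Prioritized Inverse Kinematics

We recall the setting of [1]. There are $l\ge2$ tasks, listed in decreasing priority. Task $a$ has velocity $f_{ta}+F_{qa}\dot q\in\mathbb R^{m_a}$ and reference $r_a$, and $R$ is an invertible preconditioner. All of these are functions on $X$. Put $r_a'=r_a-f_{ta}$, $J_a=F_{qa}R^{-1}$, and
$$N_0=I,\qquad A_a=J_aN_{a-1},\qquad N_a=N_{a-1}-A_a^+A_a,\qquad\Delta_a=\det(A_aA_a^T).$$
Then $N_a$ is the orthogonal projector onto the kernel of the matrix $J_{1:a}$ obtained by stacking $J_1,\dots,J_a$. We write $J=J_{1:l}$. The matrix $A_a$ is denoted $\mathbf C_{aa}\hat{\mathbf J}_a$ in [1], and the class of PIK solutions studied there is
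$$u=R^{-1}\sum_{a=1}^lv_a,\qquad v_a=A_a^Tw_a,\qquad w=Lr',\tag{3}$$
where $L$ is block lower triangular. The condition $\sum m_a\le n$ is arranged in [1] by adding virtual joints. These joints do not move under (3), so we omit them.

We describe a damping function $\lambda_a$ by its *gain* $\gamma_a=\lambda_a^{-2}\in[0,\infty)$. The damped solutions of [1], called the $\pi_\alpha$-PIK solutions, are given by
$$w_a=\begin{cases}\gamma_a(I+\gamma_aA_aA_a^T)^{-1}\big(r_a'-J_a\sum_{i<a}v_i\big),&\alpha=1,\\ \gamma_a(I+\gamma_aJ_aJ_a^T)^{-1}r_a',&\alpha=2,\\ \gamma_a(I+\gamma_aA_aA_a^T)^{-1}r_a',&\alpha=3.\end{cases}\tag{4}$$
The gains used in [1] are $\gamma_a=\Delta_a^\nu/\mu_a^2$.

Fix $b$ with $1\le b<l$, and call the first $b$ tasks *leading*. The case $b=1$ is the most natural. A larger $b$ lets us treat algorithmic singularities between the leading tasks in the same way as kinematic ones. For a solution (4), we use the following assumptions.

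- **(A1)** The leading tasks have a time-invariant $C^{1,1}$ forward kinematic function $g=(f_1,\dots,f_b):\mathbb R^n\to\mathbb R^k$ with $k\le n$. Thus $F_{qa}=Df_a$ and $f_{ta}=0$ for $a\le b$.
- **(A2)** The functions $F_{qa}$, $R$, $r'$, and $\gamma_1,\dots,\gamma_b$ are admissible.
- **(A3)** For $a>b$, we have $\gamma_a=\mu_a^{-2}\Delta_a^{\nu_a}\prod_{b<i<a}\Delta_i$, where $\mu_a>0$ and $\nu_a\ge0$ is an integer (with $0^0=1$).
- **(A4)** $u$ is linearly bounded, that is, $\|u(t,q)\|\le C(1+\|q\|)$.

Assumption (A4) holds if $r'$ is linearly bounded and $F_{qa}$, $R^{-1}$, and $\gamma_1,\dots,\gamma_b$ are bounded. The product in (A3) is empty for $a=b+1$, so that task has exactly the damping of [1], which may be constant. Multiplying by a determinant to regularize a vector field is an old device [17]. Proposition 15 shows that it cannot simply be dropped for the later tasks.

**Lemma 5.** *Assume (A1)–(A3). Then $u$ is continuous on $\mathbb R\times\Omega_g$. On every compact subset of $X$,*
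$$\sigma_g(q)\,\|u(t,q)-u(t,q')\|\le C\|q-q'\|,\tag{5}$$
$$\|Dg\,u\|\le C\max_{a\le b}\gamma_a .\tag{6}$$
*If $k=1$, then also $\|Dg\,u\|\le C\sigma_g^2$ on every compact set.*

*Proof.* All quantities in (3) and (4) are bounded on compact sets, and $\|v_a\|\le C\gamma_a$. Since $J_{1:b}v_a=0$ for $a>b$, we have $Dg\,u=J_{1:b}\sum_{a\le b}v_a$. This gives (6). If $k=1$, it gives $Dg\,u=\|J_1\|^2w_1$, and hence the last claim.

Take $\xi=(t,q)$ and $\xi'$ in a compact set, with $\sigma_g(q)>0$. Write $\delta Y=\|Y(\xi)-Y(\xi')\|$ and
$$\eta=\Big(\delta J+\delta r'+\delta R^{-1}+\sum_{a\le b}\delta\gamma_a\Big)\Big/\sigma_g(q).$$
Each term in the numerator is at most $C\eta$. Let $\Pi_a=\prod_{b<i\le a}\Delta_i$, so that $\Pi_a=1$ for $a\le b$. We claim that
$$\Pi_a(\xi)\,\delta N_a+\delta\Pi_a\le C\eta .\tag{7}$$

For $a\le b$, this follows from Lemma 1, because $\sigma(J_{1:a})\ge\sigma_g/\|R\|$. For $a>b$, we have $\delta A_a\le C(\delta N_{a-1}+\eta)$. Lemma 1 and (1) then give
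$$\Delta_a(\xi)\,\delta N_a+\delta\Delta_a\le C(\delta N_{a-1}+\eta).$$
Multiply by $\Pi_{a-1}(\xi)$ and use $\delta\Pi_a\le\Pi_{a-1}(\xi)\delta\Delta_a+C\delta\Pi_{a-1}$. This proves (7) by induction.

By (4), $v_a=\Pi_{a-1}\Phi_a$, where $\Phi_a$ is a smooth function of $N_{a-1}$, $J_a$, $r_a'$, $v_1,\dots,v_{a-1}$, and one nonnegative scalar. That scalar is $\gamma_a$ if $a\le b$ and $\Pi_{a-1}$ if $a>b$. Therefore
$$\delta v_a\le C\delta\Pi_{a-1}+C\,\Pi_{a-1}(\xi)\Big(\delta N_{a-1}+\eta+\sum_{i<a}\delta v_i\Big).$$
By (7) and induction, $\delta v_a\le C\eta$ for every $a$. Hence $\delta u\le C\eta$, which gives both continuity and (5). ∎

Several counterexamples will use the *posture system* of $g$. It has $R=I$, $l=b+1$, $f_l(q)=q$, and $\gamma_l=1$. For each $\alpha$, formula (4) gives $v_l=\frac12N_br_l$. If $b=1$, then
$$u=\gamma_1Dg^T(I+\gamma_1Dg\,Dg^T)^{-1}r_1+\tfrac12N_1r_2 .\tag{8}$$

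## IV. Trajectory Existence for Every Initial Value

We consider the initial value problem
$$\dot q=u(t,q),\qquad q(t_0)=q_0,\qquad t\in[t_0,\infty).\tag{9}$$
A *classical solution* is continuous and satisfies the equation at every $t>t_0$. A *Carathéodory solution* is locally absolutely continuous and satisfies it almost everywhere.

Let $u$ be linearly bounded. Then classical solutions are Carathéodory solutions. On a bounded time interval, all solutions starting in a bounded set have uniformly bounded positions and speeds.

Let $\Omega\subset\mathbb R^n$ be open, let $u$ be continuous on $\mathbb R\times\Omega$, and let $q_0\in\Omega$. We call $(t_0,q_0)$ *well posed in $\Omega$* if (9) has exactly one Carathéodory solution, and this solution is classical and stays in $\Omega$. A solution on $[t_0,t_*]$ *exits at* $(t_*,q_*)$ if it lies in $\Omega$ for $t<t_*$ and $q(t_*)=q_*\in\mathrm{bd}\,\Omega$.

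Suppose that no solution from $(t_0,q_0)$ exits. Peano's theorem and the linear bound then give a global classical solution in $\Omega$, and every Carathéodory solution is of this kind. If $u$ is also locally Lipschitz in $q$ on $\mathbb R\times\Omega$, then $(t_0,q_0)$ is well posed in $\Omega$.

So it suffices to exclude exits. We use the following condition at a point $(t_*,q_*)\in\mathbb R\times\mathrm{bd}\,\Omega$.

- **(C1)** There is a $C^{1,1}$ map $\varphi$, defined near $q_*$, for which $q_*$ is an inescapable singular point. For all $(t,q)\in\mathbb R\times\Omega$ near $(t_*,q_*)$, it satisfies $\sigma_\varphi(q)>0$ and $\|D\varphi(q)\,u(t,q)\|\le C\sigma_\varphi(q)^2$.

**Theorem 6.** *Let $u$ be a PIK solution (3) that is linearly bounded and is continuous on $\mathbb R\times\Omega$. Then no solution exits at a point satisfying (C1).*

*Consequently, if (C1) holds on all of $\mathbb R\times\mathrm{bd}\,\Omega$, then every initial value in $\mathbb R\times\Omega$ has a global classical solution in $\Omega$. If $u$ is also locally Lipschitz in $q$ on $\mathbb R\times\Omega$, then every such initial value is well posed in $\Omega$.*

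*Proof.* As in [1], we argue by a differential inequality. Suppose that a solution exits at such a point $(t_*,q_*)$, and let $V(t)=\|\varphi(q(t))-\varphi(q_*)\|$. For $t<t_*$ close to $t_*$, Lemma 3 and (C1) give
$$0<\sigma_\varphi(q(t))^2\le CV(t),\qquad\dot V(t)\ge-CV(t).$$
Thus $e^{Ct}V(t)$ is positive and nondecreasing there. This contradicts $V(t_*)=0$. ∎

**Corollary 7.** *Assume (A1)–(A4), and suppose that every singular point of $g$ is inescapable. Suppose also that either $k=1$, or $\gamma_a\le C\sigma_g^2$ on each compact set for all $a\le b$. Then every initial value in $\mathbb R\times\Omega_g$ is well posed in $\Omega_g$.*

*Proof.* By Lemma 5, Theorem 6 applies with $\Omega=\Omega_g$ and $\varphi=g$. ∎

If $b=1$, the gain $\Delta_1^\nu/\mu_1^2$ with an integer $\nu\ge1$ has the required bound by (1). For two tasks, Corollary 7 therefore applies to these damped solutions of [1] without any change or activation function.

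**Remark 8.** We compare Theorem 6 with [1, Theorem 18]. There, $\mathbb R\times\Omega$ is the interior of the set on which the matrices $A_a$ have the prescribed regularity. At an exit point, the proof in [1] uses one of two hypotheses. Put $z=q-q_*$.

Hypothesis 5-a) is $w=O(\|z\|)$. It gives $u=O(\|z\|)$, and hence (C1) with $\varphi=\|z\|^2$.

Hypothesis 5-b) concerns a row $d$ produced by unnormalized Gram–Schmidt orthogonalization of $J$. Suppose that this row belongs to task $a$. Together with the other assumptions of [1], the hypothesis gives
$$R^Td^T=Bz+O(\|z\|^2),\qquad B+B^T\text{ definite},\qquad w_a=O(\|z\|).$$
If $B$ is symmetric, take $\varphi=\frac12z^TBz$. Then $D\varphi\,u=dv_a+O(\|z\|^2)=O(\|z\|^2)$, and (C1) holds.

Hypothesis 5-b) also forces the first row of $J$ to vanish at $q_*$. Indeed, that row either equals $d$ or is everywhere orthogonal to $d$, and $B$ is invertible.

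Symmetry of $B$ is not stated in [1], but it is used there when $z^TBz$ is differentiated. It is automatic if $d$ is the first row and that row comes from forward kinematics. In general it cannot be omitted, as the following system shows.

Take $q=(x,y,z)$, $R=L=I$, $f_{ta}=0$, $r_1=0$, and
$$J_1=\frac{(x-y,\ x+y,\ z)}{1+\|q\|^2},\qquad J_2=[\,I_2\ \ 0\,].$$
The only discontinuity is at the origin, where 5-b) holds with $B+B^T=2I$. Let $c(t)=e^{-s}(\cos s,\sin s,0)$ with $s=-1/t$ for $t<0$, and let $c(t)=0$ for $t\ge0$. This curve is smooth and satisfies $J_1(c)\dot c=0$. With the bounded smooth reference $r_2=J_2\dot c$, it is a solution that reaches the origin.

We next show that neither the inescapability condition nor the exponent in Corollary 7 can be relaxed.

**Proposition 9.**

1. *Let $g$ be real analytic and have an escapable singular point. Whatever the leading gains are, the posture system of $g$ has a bounded smooth reference and a regular initial value with no classical solution.*
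2. *Let $1\le\beta<2$. There is a polynomial $g$ with only inescapable singular points whose posture system, with $b=1$ and $\gamma_1=\Delta_1^{\beta/2}=O(\sigma_g^\beta)$, has the following property. For some smooth reference, (A1)–(A4) hold and some regular initial value has no Carathéodory solution.*

*Proof.* 1) Let $q_*$ be escapable. It lies in the closure of the semianalytic set $\{g=g(q_*),\ \det(Dg\,Dg^T)>0\}$. By the curve selection lemma [18], there is an analytic curve $c$ with $c(0)=q_*$ that lies in this set for small $t<0$.

The entries of $N_b(c(t))$ for $t<0$ are bounded quotients of analytic functions. So they extend analytically to a matrix $\bar N(t)$ near $t=0$. The projector $\bar N(0)$ has rank $n-k$, whereas $\dim\ker Dg(q_*)>n-k$. Choose $e\ne0$ in $\ker Dg(q_*)$ with $\bar N(0)e=0$.

Set the leading references to zero. Let $r_l(t)$ be smooth and bounded, and equal to $2(\dot c+(I-\bar N)e)$ near $t=0$. For small $t_0<0$, the unique solution from $(t_0,c(t_0))$ on $[t_0,0]$ is $c$. Its left derivative at $0$ is $\dot c(0)$, but $u(0,q_*)=\dot c(0)+e$. Hence there is no classical solution.

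2) Choose an integer $p\ge2$ with $p(2-\beta)>1$, and let
$$g(x,y,z)=(z,\ x^{2p}+zx+y^2),\qquad\Delta_1=(2px^{2p-1}+z)^2+4y^2 .$$
The gain is admissible because $\beta\ge1$. For fixed $z$, the second component of $g$ is strictly convex in $(x,y)$. A singular point is its unique minimizer, and so is inescapable.

For $t<0$, let $s=e^{1/t}$ and $c(t)=(s,\ s^p,\ -4ps^{2p-1})$. Along $c$ we have
$$\Delta_1=4s^{2p}(1+p^2s^{2p-2}),\qquad(\dot c_1,\dot c_2,0)\in\ker Dg .$$
Define the references for $t<0$ by evaluating the following expressions along $c$:
$$r_1(t)=(\gamma_1^{-1}I+Dg\,Dg^T)(\dot c_3,0)^T,\qquad r_2(t)=2\dot c .$$
By (8), $c$ is a solution. The term $\gamma_1^{-1}\dot c_3$ is $t^{-2}s^{p(2-\beta)-1}$ times a smooth function of $s$. Hence both references tend to zero, with all derivatives, as $t\to0^-$.

Set $r(0)=0$, and for $t>0$ set $r_1=0$ and $r_2=(e^{-1/t},0,0)$. Multiply $r$ by a smooth compactly supported function of $q$ that equals 1 near the closure of the curve. Then (A4) holds.

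A Carathéodory solution from $(-1,c(-1))$ reaches the origin at $t=0$. For $t>0$ it keeps $g$ constant. Since $g^{-1}(0)=\{0\}$, it must stay at the origin. This is impossible, because $u(t,0)=r_2(t)/2\ne0$ for all $t>0$. ∎

## V. Trajectory Existence for Almost Every Initial Value

By Proposition 9, no damping of the leading tasks can save every initial value when analytic kinematics has an escapable singularity. We now show that sufficient damping saves almost every initial value, whatever the singularities are. Given $g$ and a profile $\omega$, consider the following condition at a point $(t_*,q_*)\in\mathbb R\times\mathrm{bd}\,\Omega_g$.

- **(C2)** For all $(t,q)\in\mathbb R\times\Omega_g$ near $(t_*,q_*)$, we have $\|Dg(q)\,u(t,q)\|\le C\omega(\sigma_g(q))$.

**Theorem 10.** *Let $k\le n$ and $g\in C^{n-k+2}(\mathbb R^n,\mathbb R^k)$, and let $\omega$ be a profile satisfying (2). Let $u$ be a PIK solution (3) such that*

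1. *$u$ is linearly bounded and is continuous on $\mathbb R\times\Omega_g$;*
2. *on each compact subset of $X$, (5) holds for $q,q'\in\Omega_g$;*
3. *every point of $\mathbb R\times\mathrm{bd}\,\Omega_g$ satisfies (C1) or (C2).*

*Then, for every $t_0$, the initial value $(t_0,q_0)$ is well posed in $\Omega_g$ for almost every $q_0\in\Omega_g$.*

*Proof.* We may take $t_0=0$. By (5), solutions are unique until they exit, so we must show that almost none exits. By Theorem 6, every exit point satisfies (C2).

Fix an integer $M\ge1$. Let $Z$ be the set of $q_0$ with $\|q_0\|\le M$ and $\sigma_g(q_0)\ge1/M$ whose solution exits at a time $t_*\le M$ and satisfies
$$\Big\|\frac d{dt}g(q(t))\Big\|\le M\omega(\sigma_g(q(t)))\tag{10}$$
for all $t<t_*$ sufficiently close to $t_*$. Every exiting initial value belongs to such a set for some $M$. It is therefore enough to prove $\mathrm{vol}\,Z=0$.

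Up to their exit times, the solutions from $Z$ lie in a common ball $K$, and the functions $t\mapsto\sigma_g(q(t))$ have a common Lipschitz constant $\Lambda\ge1$.

*Choice of scales.* Put $\epsilon_j=1/E_{2j}$ and $\rho_j=s_{2j+2}$. Then
$$\epsilon_{j+1}=\exp(-\exp(1/\epsilon_j)),\qquad\omega<\epsilon_{j+1}\ \text{ on }[0,\rho_j).$$
Since $(s_j)$ is nonincreasing, (2) gives $\sum\rho_j=\infty$. Let $\mathcal J$ be the set of indices with $\epsilon_j<1/M$ and $\rho_j>2\epsilon_j$. Since $\sum\epsilon_j<\infty$, we still have $\sum_{j\in\mathcal J}\rho_j=\infty$.

For $q_0\in Z$ and $\epsilon_j<1/M$, let $\tau_j$ be the first time at which $\sigma_g(q(t))=\epsilon_j$. These times increase to $t_*$. For $j\in\mathcal J$, let $Z_j$ be the set of $q_0\in Z$ such that (10) holds on $[\tau_j,\tau_{j+1}]$ and
$$\tau_{j+1}-\tau_j\le\rho_j/(2\Lambda).$$
The differences $\tau_{j+1}-\tau_j$ have a finite sum. So every point of $Z$ belongs to infinitely many $Z_j$, and it remains to show that $\sum_{j\in\mathcal J}\mathrm{vol}\,Z_j<\infty$.

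*A fast approach starts from an almost critical value.* Let $q_0\in Z_j$. On $[\tau_j,\tau_{j+1}]$ we have $\sigma_g\le\epsilon_j+\rho_j/2<\rho_j$. This interval has length at most 1. By (10), the value of $g$ changes by at most $M\epsilon_{j+1}$ on it.

Choose an integer multiple $\theta$ of $\epsilon_j/(2\Lambda)$ in $[\tau_j,\ \tau_j+\epsilon_j/(2\Lambda)]$. Then $\sigma_g\ge\epsilon_j/2$ on $[0,\theta]$, and in particular $\theta\le\tau_{j+1}$. In the notation of Lemma 4, $q(\theta)$ lies in
$$S_j=\{q\in K\mid\sigma_g(q)\ge\epsilon_j/2,\ g(q)\in W_{\epsilon_{j+1}}\},$$
and $\mathrm{vol}\,S_j\le C\epsilon_j^{-2n}\epsilon_{j+1}^\kappa$.

*Return to the initial time.* Consider two points of $Z_j$ with the same $\theta$. Both solutions satisfy $\sigma_g\ge\epsilon_j/2$ on $[0,\theta]$. By (5) and Gronwall's inequality in backward time,
$$\|q_0-q_0'\|\le e^{C/\epsilon_j}\|q(\theta)-q'(\theta)\|.$$
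There are at most $C/\epsilon_j$ possible values of $\theta$. Thus $Z_j$ is covered by that many images of subsets of $S_j$ under $e^{C/\epsilon_j}$-Lipschitz maps. It follows that
$$\mathrm{vol}\,Z_j\le C\epsilon_j^{-2n-1}\exp\big(C/\epsilon_j-\kappa\exp(1/\epsilon_j)\big),$$
with $C$ independent of $j$. These bounds are summable, so $\mathrm{vol}\,Z=0$. ∎

**Corollary 11.** *Assume (A1)–(A4) and $g\in C^{n-k+2}$, and let $\omega$ be a profile satisfying (2). Suppose that, near each $(t_*,q_*)$ with $q_*$ singular, one of the following holds:*

- *$q_*$ is inescapable, and either $k=1$ or $\gamma_a\le C\sigma_g^2$ for all $a\le b$;*
- *$\gamma_a\le C\omega(\sigma_g)$ for all $a\le b$.*

*Then, for every $t_0$, the initial value $(t_0,q_0)$ is well posed in $\Omega_g$ for almost every $q_0\in\Omega_g$.*

*Proof.* Lemma 5 gives continuity and (5). It also gives (C1) in the first case and (C2) in the second. Apply Theorem 10. ∎

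**Remark 12.** Condition (2) depends only on the behavior of $\omega$ near zero. It holds for a *dead zone*, that is, a profile vanishing on some $[0,s_*]$, however small $s_*>0$ is.

It also holds for profiles that are positive on $(0,\infty)$. For instance, interpolate $\omega(1/j)=1/E_{j+1}$ linearly for $j\ge1$, with $\omega(0)=0$ and $\omega$ constant on $[1,\infty)$. Then $s_j\ge1/j$. This one profile works for every system in Corollary 11.

If $g$ is analytic and has a regular point, its singular set has measure zero. The conclusion then holds for almost every $q_0\in\mathbb R^n$.

## VI. Optimality of the Damping

The tower of exponentials in Section V might seem to come from crude estimates. We now show that it is required, already at a nondegenerate saddle in the plane.

**Theorem 13.** *Let $\omega$ be a profile and $\alpha\in\{1,2,3\}$. The following are equivalent.*

1. *$\int_0^1\log^*(1/\omega(s))\,ds=\infty$.*
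2. *For every $\pi_\alpha$-PIK solution satisfying (A1)–(A4) with $g\in C^{n-k+2}$ and $\gamma_1=\dots=\gamma_b=\omega(\sigma_g)$, and for every $t_0$, the initial value $(t_0,q_0)$ is well posed in $\Omega_g$ for almost every $q_0\in\Omega_g$.*

*If the integral is finite, then the posture system of $g(x,y)=xy$ has a bounded admissible reference for which every point of a nonempty open subset of $\Omega_g$ is the initial position of at least two classical solutions.*

*Proof.* Corollary 11 shows that 1) implies 2). Assume now that $\sum s_j<\infty$. Then $s_j\to0$, so $\omega>0$ on $(0,\infty)$.

Write $q=(x,y)$ and $h=xy$. We have $\sigma_g=\|q\|$, and for $q\ne0$ formula (8) reads
$$u=\frac{\omega(\|q\|)\,r_1}{1+\omega(\|q\|)\|q\|^2}\,(y,x)+\frac{\langle(x,-y),r_2\rangle}{2\|q\|^2}\,(x,-y).\tag{11}$$
Since $\omega$ is bounded, $\|u\|\le C\|r\|$, and this also holds at $q=0$. Any vector field $Y$ supported away from the origin equals $u$ for the reference
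$$r_1=\Big(1+\frac1{\omega(\|q\|)\|q\|^2}\Big)\langle(y,x),Y\rangle,\qquad r_2=2Y .\tag{12}$$

On the quadrant $x,y>0$ we use $h$ together with
$$p=x-\frac{y^2}{3x}=x-\frac{h^2}{3x^3}.$$
The pair $(p,h)$ maps the quadrant diffeomorphically onto $\mathbb R\times(0,\infty)$. Define
$$\rho_j=2s_j+2^{-j},\qquad h_j=E_j^{-12},\qquad\delta_j=\exp\Big(-\frac{\rho_j}{2\sqrt{h_j}}\Big).$$
The sequence $(\rho_j)$ is decreasing and summable, and $\rho_j\ge2^{-j}\ge1/E_j$.

From now on $j\ge j_0$, where $j_0$ is large enough for all the estimates below. Since $s_j<\rho_j/2\le1$, we have $\omega\ge1/E_j$ on $[\rho_j/2,\infty)$. Also,
$$\delta_j\le\exp(-E_j^5/2)\le\tfrac12\exp(-12E_j)=\tfrac12h_{j+1}.$$
The set
$$Q_j=\{x,y>0,\quad h_j\le h\le2h_j,\quad\|q\|\le2\rho_{j-1}\}$$
has nonempty interior. We move all of $Q_j$ into $Q_{j+1}$ in three steps. The first two make $h$ almost a function of $p$, and the third subtracts that function.

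*Step 1: compression onto the diagonal.* Apply $r_1=0$ and $r_2=(-2,-2)$ for time $3\rho_{j-1}$. Then $h$ is constant, and $d=x-y$ satisfies
$$\dot d=-d\,(x+y)/\|q\|^2 .$$
In particular, $\|q\|=\sqrt{d^2+2h}$ does not increase. Both $x+y$ and $|d|+2\sqrt{h_j}$ are at least $\|q\|$. So, unless $d\equiv0$,
$$\frac d{dt}\big(|d|+2\sqrt{h_j}\log|d|\big)\le-1 .$$
Initially $|d|\le2\rho_{j-1}\le1$. At the end, therefore, $2\sqrt{h_j}\log|d|\le-\rho_{j-1}$, and so $|d|\le\delta_j$.

Since $\sqrt h$ lies between $x$ and $y$, we have $|x-\sqrt h|\le\delta_j$. On this range of $x$, with $h$ fixed, $\partial p/\partial x=1+h^2/x^4\le3$. Hence
$$\big|p-\tfrac23\sqrt h\big|\le3\delta_j .$$

*Step 2: motion away from the saddle.* Apply $r_1=0$ and $r_2=(2,0)$ for time $\rho_j$. Again $h$ is constant. Now $\dot x=x^2/\|q\|^2$, which gives $\dot p=1$. At the end, $|p-\rho_j-\frac23\sqrt h|\le3\delta_j$. Since $\frac23\sqrt2<1$ and $h_j\to0$, it follows that
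$$0<p-\rho_j\le\sqrt{h_j},\qquad\big|h-\tfrac94(p-\rho_j)^2\big|\le\delta_j .\tag{13}$$

Let $U_j$ be the part of the quadrant where $0<p-\rho_j\le\sqrt{h_j}$ and $h\le2h_j$. On $U_j$ we have $x>\rho_j$, $y\le2h_j/\rho_j$, and $x-p=y^2/(3x)$. Thus
$$\|q-(\rho_j,0)\|\le2\sqrt{h_j}<\rho_j/4\qquad\text{on }U_j.$$
During this step $x$ increases and $y$ decreases, so $\|q\|\le2\rho_j$ throughout.

*Step 3: cancellation of $h$.* On the half-plane $x>0$, the field
$$Y=\frac1{\|q\|^2}\Big(\frac{2y}3,\ x+\frac{y^2}{3x}\Big)$$
satisfies $Dh\,Y=1$ and $Dp\,Y=0$. Fix a smooth function $\chi$ that equals 1 on the disk of radius $1/4$ about $(1,0)$ and is supported in the disk of radius $1/2$. Define
$$a_j(q)=\chi(q/\rho_j)\Big(\tfrac32h_{j+1}-\tfrac94\min\{(p-\rho_j)^2,h_j\}\Big).$$
Apply the reference (12) of the field $a_jY$ for unit time.

As long as the trajectory is in $U_j$, the value of $p$ is constant and $h$ changes at a constant rate. By (13), after unit time this rate brings $h$ to within $\delta_j$ of $\frac32h_{j+1}$, and hence into $[h_{j+1},2h_{j+1}]$. The initial and final values of $h$ both lie in $(0,2h_j]$. So the trajectory does remain in $U_j$, and it ends in $Q_{j+1}$.

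We need the size of this reference. Let $|\cdot|_j$ be the supremum norm plus the Lipschitz constant on the disk of radius $\rho_j/2$ about $(\rho_j,0)$. On this disk, $Dp$ is bounded independently of $j$, $\|q\|\ge1/(2E_j)$, and $\omega(\|q\|)\ge1/E_j$. Since $\omega$ is Lipschitz,
$$|a_j|_j\le C\big(h_j/\rho_j+\sqrt{h_j}\big)\le CE_j^{-6},\qquad|Y|_j\le CE_j^2,\qquad\Big|\frac1{\omega(\|q\|)\|q\|^2}\Big|_j\le CE_j^4 .$$
Using $\langle(y,x),Y\rangle=1$ in (12), we get $|r|_j\le CE_j^{-2}\le C\rho_{j-1}$. The reference vanishes outside the disk, so this bound holds on the whole plane.

*Assembly in finite time.* Choose a summable sequence $\ell_j>0$ with $\rho_{j-1}/\ell_j\to0$. One choice is $\ell_j=\rho_{j-1}(\sum_{i\ge j}\rho_{i-1})^{-1/2}$. Starting at $t=0$ with $j=j_0$, assign consecutive time intervals of length $\ell_j$ to the three steps of each stage $j$. These intervals fill $[0,T)$ for some finite $T$.

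Let $\psi$ be smooth, positive on $(0,1)$, zero elsewhere, and of integral 1. Suppose that a step has reference $r$, duration $\theta$, and assigned interval $[t',t'+\ell_j]$. On that interval use the reference
$$\frac\theta{\ell_j}\,\psi\Big(\frac{t-t'}{\ell_j}\Big)\,r(q).$$
Because $u$ is linear in the reference, this only reparametrizes the step. The new reference has supremum norm and Lipschitz constant in $q$ at most $C\rho_{j-1}/\ell_j$, which tends to zero.

For $t\ge T$, set $r_1=0$ and $r_2=2\psi(t-T)(1,1)$. The resulting reference is bounded and admissible, and (A1)–(A4) hold.

Every solution starting in $Q_{j_0}$ at $t=0$ satisfies $\|q\|\le2\rho_{j-1}$ during stage $j$. It therefore reaches the origin at time $T$, with velocity tending to $0=u(T,0)$. Put $\Psi(t)=\int_0^{t-T}\psi$. By (11), both $(\Psi(t),0)$ and $(0,\Psi(t))$ continue it as a classical solution for all $t\ge T$. This proves the last assertion, and hence that 2) implies 1). ∎

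**Remark 14.** The Lipschitz constant in $t$ of the reference during stage $j$ is at most $C\rho_{j-1}/\ell_j^2$. If $\sum\sqrt{s_j}<\infty$, we may take $\ell_j=\sqrt{\rho_{j-1}}$. The reference is then Lipschitz in $(t,q)$ jointly.

This applies if $\omega(s)=e^{-1/s}$, or if $\omega$ is a positive multiple of $s^\beta$ near zero with $\beta\ge1$. In particular, it applies to the first-task gain $\Delta_1^\nu/\mu_1^2$ of [1], for every integer $\nu\ge1$, when the second task has constant damping.

Finally, we show why (A3) contains a product.

**Proposition 15.** *For every integer $\nu\ge0$, there is a system with three polynomial scalar tasks and constant references such that the $\pi_3$-PIK solution with gains $\gamma_a=\Delta_a^\nu$ is bounded and has no classical solution from a nonempty open set of initial positions. Its first task has no singular points, and changing $\gamma_2$ does not affect the conclusion.*

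*Proof.* Let $q=(x,y,z)$, $R=I$, and
$$f_1=z,\qquad f_2=\tfrac12\big((x-z)^2+y^2\big),\qquad f_3=x,\qquad r=(2,0,c).$$
Put $\Gamma(s)=s^\nu/(1+s^{\nu+1})$, and choose $c\ge2$ with $c\,\Gamma(1/2)>1$. Then
$$u=(0,0,1)^T+c\,\Gamma(\Delta_3)\,N_2(1,0,0)^T.$$

Write $(x-z,y)=\rho(\cos\theta,\sin\theta)$. For $\rho>0$, the matrix $N_2$ projects onto $(-\sin\theta,\cos\theta,0)$, and $\Delta_3=\sin^2\theta$. Hence
$$\dot\rho=-\cos\theta,\qquad\rho\dot\theta=\big(1-c\,\Gamma(\sin^2\theta)\big)\sin\theta .$$
A solution starting with $\rho>0$ and $|\theta|<\pi/4$ remains in this sector and reaches $\rho=0$ at a finite time $T$. Before that time, $x-z\ge(T-t)/2$. So the derivative of $x-z$ at $T$, if it exists, is at most $-1/2$.

At $\rho=0$, however, $N_2=N_1$ and $\Delta_3=1$. The equation then requires this derivative to be $c/2-1\ge0$, a contradiction. ∎

## VII. Example

Consider a planar manipulator with $n\ge3$ revolute joints and link lengths $L_i>0$. Let $R=I$ and $b=1$, and let the first task be the end-effector position
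$$g(q)=\sum_{i=1}^nL_i(\cos\vartheta_i,\sin\vartheta_i),\qquad\vartheta_i=q_1+\dots+q_i .$$
A configuration is singular exactly when all links are parallel, that is, when $q_2,\dots,q_n\in\pi\mathbb Z$. No singular point is isolated, because $q_1$ is free.

If $q_1\notin\pi\mathbb Z$, the first row of $J$ does not vanish. By Remark 8, the theorem of [1] can then handle a discontinuity at such a point only by stopping all tasks.

The stretched configurations, where $q_2,\dots,q_n\in2\pi\mathbb Z$, maximize $\|g\|$ and are inescapable. Other singular configurations can be escapable. For three unit links, the motion $\vartheta=(0,s,s+\pi)$ keeps $g=(1,0)$ and is regular unless $s\in\pi\mathbb Z$.

Let $\zeta:\mathbb R^n\to[0,1]$ be smooth and periodic, equal to 1 near the stretched configurations and to 0 near the other singular ones. Let $\omega$ be the positive profile of Remark 12, and set
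$$\gamma_1=\zeta\,\Delta_1/\mu_1^2+(1-\zeta)\,\omega(\sigma_g).$$
This gain is positive at every regular configuration. Add any lower priority tasks with bounded admissible matrices $F_{qa}$ and gains (A3), and any admissible linearly bounded $r'$. By Corollary 11, almost every initial position has a unique global trajectory. This trajectory is classical and never meets a singularity of $g$. The second task needs no activation function and may have constant damping.

The same reasoning applies to the two-link example of [1], whose first task is the $x$-coordinate of the end-effector. Its stretched singular points are extrema, so they impose no condition on the gain because $k=1$. Its folded singular points are saddles, and the second task is switched off there in [1]. By Corollary 11, that task can remain fully active, for almost every initial position, if $\gamma_1\le C\omega(\sigma_g)$ near the saddles.

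## VIII. Conclusion

We have given sharp conditions for existence and uniqueness of PIK trajectories when the task following the leading ones remains active at their singularities. Under (A1)–(A4), gains of order $\sigma_g^2$ suffice for every regular initial value if all singularities are inescapable. For arbitrary singularities of $C^{n-k+2}$ kinematics, a profile works for all such systems and almost every regular initial value exactly when it satisfies the iterated logarithm condition (2).

The necessity of (2) concerns a guarantee for all mechanisms and references, and a particular system may need less damping. For such a guarantee, power-law and exponential profiles are insufficient, while an arbitrarily narrow dead zone is enough. Strong damping slows the leading tasks near their singularities, and we make no claim here about task convergence.

## References

[1] S. An and D. Lee, "Prioritized inverse kinematics: Nonsmoothness, trajectory existence, task convergence, stability," arXiv:1905.03416, 2019.

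[2] Y. Nakamura, H. Hanafusa, and T. Yoshikawa, "Task-priority based redundancy control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, 1987.

[3] S. Chiaverini, "Singularity-robust task-priority redundancy resolution for real-time kinematic control of robot manipulators," *IEEE Trans. Robot. Autom.*, vol. 13, 1997.

[4] Y. Nakamura and H. Hanafusa, "Inverse kinematic solutions with singularity robustness for robot manipulator control," *J. Dyn. Syst. Meas. Control*, vol. 108, 1986.

[5] G. Antonelli, "Stability analysis for prioritized closed-loop inverse kinematic algorithms for redundant robotic systems," *IEEE Trans. Robot.*, vol. 25, 2009.

[6] S. An and D. Lee, "Prioritized inverse kinematics: Desired task trajectories in nonsingular task spaces," arXiv:1910.10300, 2019.

[7] S. An, D. Lee, and G. Park, "Ultimate boundedness and output convergence of prioritized output tracking control under nonsmooth and imperfect feedback linearization," *IEEE Trans. Autom. Control*, vol. 70, pp. 5515–5522, 2025.

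[8] M. Aizenman, "A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$," *Duke Math. J.*, vol. 45, 1978.

[9] E. Miot and N. Sharples, "On solutions of the transport equation in the presence of singularities," arXiv:2006.09200, 2020.

[10] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, pp. 495–515, 1983.

[11] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834. Springer, 2004.

[12] P.-Å. Wedin, "Perturbation theory for pseudo-inverses," *BIT*, vol. 13, 1973.

[13] N. S. Bedrossian, "Classification of singular configurations for redundant manipulators," in *Proc. IEEE Int. Conf. Robot. Autom.*, 1990.

[14] J. Seng, K. A. O'Neil, and Y. C. Chen, "Escapability of singular configuration for redundant manipulators via self-motion," in *Proc. IEEE/RSJ Int. Conf. Intell. Robots Syst.*, 1995.

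[15] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, 1963.

[16] L. M. Graves, "Some mapping theorems," *Duke Math. J.*, vol. 17, 1950.

[17] F. H. Branin, "Widely convergent method for finding multiple solutions of simultaneous nonlinear equations," *IBM J. Res. Develop.*, vol. 16, 1972.

[18] S. Łojasiewicz, *Ensembles semi-analytiques*. IHÉS, 1965.
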